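\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\popta}{\mathsf{P}}
\newcommand{\pomdp}{\mathsf{M}}
\newcommand{\semP}{{[\![\popta]\!]}}
\newcommand{\hullP}{{\mathcal{H}(\popta)}}
\newcommand{\clocks}{\mathcal{X}}
\newcommand{\vis}{\mathcal{V}}
\newcommand{\obsf}{\mathit{obs}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\enb}{\mathit{enab}}
\newcommand{\probt}{\mathit{prob}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\preach}[2]{\mathit{Pr}_{#1}^{#2}(\mathtt{F}\,G)}
\newcommand{\ereach}[2]{\mathbb{E}_{#1}^{#2}(\mathtt{F}\,G)}

\begin{document}

\title{Exact Finite Abstraction of Partially Observable Probabilistic Timed Automata with Hidden Clocks}
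\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilistic Timed Automata with Hidden Clocks}
\institute{}
\maketitle

\begin{abstract}
Norman, Parker and Zou reduced partially observable probabilistic timed automata to finite partially observable Markov decision processes (POMDPs), preserving optimal reachability probabilities and expected rewards. Their theorem assumes that constraints are closed and diagonal-free, that no clock is reset while it is zero, and that every clock is observable. We give an exact reduction that needs none of these assumptions. As in their model, constraints are conjunctions of inequalities, and the controller chooses all delays and actions and must never choose a disabled one. The finite POMDP is computable in exponential time and its only hidden component is the location. It follows that almost-sure reachability is EXPTIME-complete. We also show that integer delays suffice for closed models in which no visible clock is reset at zero. Finally, if guards may contain disjunctions, or if the controller is told which actions are enabled, then two hidden clocks rule out any computable reduction to finite POMDPs that preserves minimum expected rewards.
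\end{abstract}

\section{Introduction}\label{intro-sec}

A controller for a real-time system rarely knows everything that has happened in it. A message may have been lost, a device may have dropped into a sleep mode, or a timer may have been restarted without any outward sign. In the last case the uncertainty concerns time itself: the controller has a deadline to meet but does not know when the countdown began. Analysing such systems calls for a model that combines \emph{probability}, \emph{dense time} and \emph{partial observability}, and for a way of reducing that model to a finite one.

Norman, Parker and Zou~\cite{NPZ15,NPZ17} introduced \emph{partially observable probabilistic timed automata} (POPTAs) to combine these three features. Their main theorem \cite[Thm.~1]{NPZ15} states that making the clocks integer-valued preserves the minimum and maximum probability of reaching a target, and the minimum and maximum expected reward accumulated on the way. The result of this \emph{digital clocks} translation is a finite partially observable Markov decision process (POMDP). The theorem rests on four assumptions:
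\begin{enumerate}
\item[(R1)] clock constraints contain no strict inequalities;
\item[(R2)] clock constraints do not compare two clocks;
\item[(R3)] a clock is never reset when its value is zero;
\item[(R4)] all clocks are observable, and locations with the same observation have the same invariants and enabling conditions.
\end{enumerate}
They show that digital clocks can give a wrong answer without (R3). They leave unobservable clocks as future work, which they expect to require stochastic games and a restricted class of strategies.

In this paper, we remove all four assumptions. Without (R4), the controller may not know which moves are enabled. We keep the requirement that a strategy picks only enabled moves, so it has to pick a move that is enabled in \emph{every} state compatible with what it has seen. Under this semantics, we construct for each POPTA a finite POMDP with exactly the same four optimal values and the same achievable distributions over untimed behaviours (Thm.~\ref{main-thm}). Strategies may use randomisation and unbounded memory, and the result holds with or without the requirement that time diverges. The only hidden component of the finite POMDP is the location, so hidden clocks do not raise the dimension of its belief space.

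The construction has two ingredients. First, although a hidden clock can have unboundedly many possible values, it is enough to know the largest possible value of each clock difference in each location. These numbers are determined by the observations and can be updated without loss. Second, we charge time-dependent rewards only at the ticks of an auxiliary periodic clock. A random initial phase makes this charge correct in expectation. Conversely, a strictly increasing change of time brings the true reward close to the charge without destroying any information.

Two further results delimit the theorem. For closed models, integer delays remain exact in the presence of hidden clocks and diagonal constraints, provided that (R3) holds for the visible clocks (Thm.~\ref{digital-thm}). Without (R3), sampling at multiples of $1/N$ can fail even as $N\to\infty$ (Example~\ref{grid-eg}). In the other direction, if guards may be disjunctions, or if the enabled actions are revealed to the controller, then no computable finite POMDP preserves minimum expected rewards (Thm.~\ref{limit-thm}).

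\startpara{Related work}
The closest work is \cite{NPZ15} and its journal version~\cite{NPZ17}, which retains (R1)--(R4). We know of no exact finite reduction for POPTAs beyond that class. Rounding time stamps with a common offset is due to Henzinger, Manna and Pnueli~\cite{HMP92}, and was extended to probabilities and expected rewards in~\cite{KNPS06}. For \emph{fully observable} probabilistic timed automata, strict constraints are handled by regions~\cite{AD94,KNSS02}, recently also for multiple objectives~\cite{Spr26}, and expected prices by the boundary region graph~\cite{JKNT09}. Our periodic clock plays the role of the corner in the corner-point abstraction~\cite{BBL08} and in~\cite{JKNT09}.

Enclosing a set of valuations in a single zone is a familiar over-approximation \cite{DT98}, and keeping only the oldest or youngest of several timing obligations is used for real-time logics in~\cite{AFH96}. Our point is that such an enclosure is exact for control with hidden clocks. Timed games with partial observation and an adversarial environment are undecidable in general~\cite{BDMP03}, and algorithms for them restrict the controller~\cite{CDL+07,FP12}. We do not treat such games: our environment is probabilistic and does not control time. For finite POMDPs, we use the belief-support analysis of almost-sure objectives~\cite{BBG08,CDH10} and the device, used in~\cite{CCGK16}, of switching to an almost-surely winning strategy after a long finite prefix.

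\section{Partially Observable Markov Decision Processes}\label{pomdp-sec}

Throughout, $\mathit{Dist}(Z)$ is the set of distributions on $Z$ with countable support, and $\fr(t)=t-\lfloor t\rfloor$.

\begin{definition}[POMDP]
A POMDP $\pomdp=(S,\bar s,A,P,R,\mathcal{O},\obsf)$ consists of states $S$, an initial state $\bar s$, moves $A$, a partial transition function $P:S\times A\to\mathit{Dist}(S)$, rewards $R:S\times A\to\Rp$, observations $\mathcal{O}$ and a map $\obsf:S\to\mathcal{O}$.
\end{definition}
A move $a$ is \emph{enabled} in $s$ if $P(s,a)$ is defined, and every state has an enabled move. We call $\pomdp$ \emph{uniform} if states with the same observation have the same enabled moves. By a \emph{finite POMDP} we always mean a uniform one with $S$ and $A$ finite, which is the usual input of a POMDP solver.

A \emph{path} is a sequence $s_0a_0s_1a_1\cdots$ with $s_0=\bar s$ and $P(s_i,a_i)(s_{i+1})>0$ for all $i$. The \emph{history} of a finite path is obtained by replacing each state by its observation. We write $K(h)$ for the set of last states of the paths with history $h$.

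\begin{definition}[Strategy]\label{strat-def}
Let $\sigma$ be a partial function from histories to $\mathit{Dist}(A)$. A path is \emph{consistent} with $\sigma$ if each of its moves has positive probability under $\sigma$ at the preceding history. We call $\sigma$ a \emph{strategy} if, for every consistent finite path with history $h$, the distribution $\sigma(h)$ is defined and uses only moves enabled in the last state of the path.
\end{definition}
For uniform POMDPs these are the usual observation-based strategies. In general, consistency of a path depends only on its history. So the condition says that, at each history $h$ that it reaches, $\sigma$ uses only moves enabled throughout $K(h)$.

\startpara{Objectives}
A strategy $\sigma$ induces a probability measure on infinite paths. For a set $G$ of states, $\preach{\pomdp}{\sigma}$ is the probability of visiting $G$, and $\ereach{\pomdp}{\sigma}$ is the expected reward accumulated before the first visit. As in~\cite{KNPS06}, a path that never visits $G$ has reward $\infty$. We write $N^\sigma(G)$ for the expected number of steps before the first visit. The superscripts $\min$ and $\max$ denote the infimum and supremum over strategies.

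\section{Probabilistic Timed Automata with Hidden Clocks}\label{popta-sec}

This section extends the POPTAs of~\cite{NPZ15}, constructs the finite abstraction and states our main result.

\startpara{Time and clocks}
Let $\clocks$ be a finite set of clocks and $\clocks_0=\clocks\cup\{x_0\}$. A \emph{valuation} is a map $v:\clocks\to\Rp$, extended by $v(x_0)=0$. The valuation $v+t$ adds $t$ to each clock of $\clocks$, the valuation $v[X{:=}0]$ resets the clocks of $X\subseteq\clocks$, and $\mathbf{0}$ is the zero valuation. A \emph{clock constraint} is a finite conjunction of \emph{atoms}
\[
x-y\prec c,\qquad x,y\in\clocks_0,\quad {\prec}\in\{<,\leq\},\quad c\in\Zset .
\]
This covers strict, non-strict and diagonal bounds, as well as $\mathtt{true}$ and $\mathtt{false}$. The valuations satisfying a constraint form a convex set.

\begin{definition}[POPTA syntax]\label{popta-def}
A POPTA $\popta$ consists of:
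\begin{itemize}
\item finite sets $L$ of locations and $A$ of actions, and an initial location $\bar l$;
\item a finite set $\clocks$ of clocks and a subset $\vis\subseteq\clocks$ of \emph{visible} clocks;
\item clock constraints $\inv(l)$ (invariants) and $\enb(l,a)$ (guards);
\item distributions $\probt(l,a)\in\mathit{Dist}(2^\clocks\times L)$ over \emph{edges} $(X,l')$;
\item reward rates $r_L:L\to\Rp$ and action rewards $r_A:L\times A\to\Rp$;
\item an observation function $\obsf_L:L\to\mathcal{O}_L$.
\end{itemize}
\end{definition}
Clocks outside $\vis$ are \emph{hidden}. We call $\popta$ \emph{closed} if all its atoms use $\leq$. We make the usual well-formedness assumptions that $\mathbf{0}\models\inv(\bar l)$ and that an enabled action cannot lead to a violated invariant. The latter can be enforced by adding to $\enb(l,a)$ the atoms of $\inv(l')$, with $x_0$ substituted for the clocks in $X$, for each possible edge $(X,l')$. In algorithmic statements, all numbers are rational and written in binary.

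\begin{definition}[POPTA semantics]\label{sem-def}
The POMDP $\semP$ has states $(l,v)$ with $v\models\inv(l)$, initial state $(\bar l,\mathbf{0})$ and moves $A\cup\Rp$. The observation of $(l,v)$ is $(\obsf_L(l),v|_\vis)$. In state $(l,v)$:
\begin{itemize}
\item a delay $t\in\Rp$ is enabled if $v+t'\models\inv(l)$ for all $t'\in[0,t]$, leads to $(l,v+t)$ and has reward $r_L(l)\cdot t$;
\item an action $a\in A$ is enabled if $v\models\enb(l,a)$, leads to $(l',v[X{:=}0])$ for an edge $(X,l')$ drawn from $\probt(l,a)$ and has reward $r_A(l,a)$.
\end{itemize}
\end{definition}
Under (R1)--(R4) this is the model of~\cite{NPZ15}. A target is any set $G\subseteq L$, identified with the states whose location lies in $G$. In particular, $G$ may be the set of locations with given observations.

The \emph{trace} of a path is its finite or infinite sequence of locations and actions, with the time steps erased. Each strategy induces a \emph{trace distribution}. A path is \emph{divergent} if its delays sum to $\infty$, and a strategy is divergent if almost all its paths are.

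\begin{example}\label{hidden-eg}
Take a location with a hidden clock $y$ and a self-loop $a$ that resets $y$ with probability $\frac12$. A second action $b$ has guard $1<y<2$. If $a$ is played at times $0<T_1<\dots<T_n$, then $y$ has $n+1$ possible values, so beliefs have supports of unbounded size. However, a strategy may play $b$ at time $T$ exactly when $T-T_n>1$ and $T<2$. Only the smallest and largest possible values of $y$ matter.
\end{example}

\startpara{Knowledge sets and hulls}
A \emph{knowledge set} is a finite non-empty set $K$ of pairs $(l,v)$ that agree on $(\obsf_L(l),v|_\vis)$. Let $B$ be the set of locations occurring in $K$. The \emph{hull} of $K$ consists of $B$ and the numbers
\[
m_l(x,y)=\max\{v(x)-v(y)\mid (l,v)\in K\}\qquad(l\in B,\ x,y\in\clocks_0).
\]
For $x\in\clocks$, the numbers $m_l(x,x_0)$ and $-m_l(x_0,x)$ are the largest and smallest possible values of $x$ in $l$. We call them the \emph{extreme values} of $K$.

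The \emph{signal} of an edge $(X,l')$ at $K$ is
\[
\sig(X,l')=\big(\obsf_L(l'),\ \{x\in X\cap\vis\mid v(x)>0\}\big),
\]
where $v$ is any valuation occurring in $K$. Given the current observation, the signal and the next observation determine each other. For a delay $t$, action $a$ and signal $g$, put
\begin{align*}
K+t&=\{(l,v+t)\mid(l,v)\in K\},\\
K[a,g]&=\{(l',v[X{:=}0])\mid (l,v)\in K,\ \probt(l,a)(X,l')>0,\ \sig(X,l')=g\}.
\end{align*}
When a history $h$ is extended by a move enabled throughout $K(h)$, the new set of possible states is $K(h)+t$ or $K(h)[a,g]$, respectively.

\startpara{Hull regions}
A \emph{configuration} is a pair $(K,\varphi)$ of a knowledge set and a \emph{phase} $\varphi\in[0,1)$. Time acts by $(K,\varphi)+t=(K+t,\fr(\varphi+t))$. Let $k\geq1$ be the least integer bounding the absolute values of the constants in the atoms of $\popta$. The integers $-k,\dots,k$ cut the real line into $4k+3$ \emph{cells}: these points and the open intervals that remain. The \emph{active values} of a configuration are its phase and those extreme values that are at most $k$.

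\begin{definition}[Hull region]\label{region-def}
Two configurations lie in the same \emph{hull region} if:
\begin{itemize}
\item they have the same set $B$ of locations;
\item corresponding numbers $m_l(x,y)$ lie in the same cell;
\item their phases are both zero or both non-zero;
\item the fractional parts of corresponding active values are ordered in the same way, including ties.
\end{itemize}
\end{definition}

\begin{lemma}\label{region-lem}
Let $(K,\varphi)$ lie in the hull region $\rho$. The following depend only on $\rho$, and can be computed from the data in Defn.~\ref{region-def} in polynomial time.
\begin{enumerate}
\item[(a)] Whether all members of $K$ satisfy their invariants (then $\rho$ is \emph{valid}), and whether they all satisfy their guards for $a$ (then $a$ is \emph{enabled in} $\rho$).
\item[(b)] The first region $\rho^+\neq\rho$ that $(K,\varphi)+t$ enters as $t$ grows. It is reached with a delay in $(0,1)$.
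\item[(c)] The signal of each edge, whether $K[a,g]$ is empty and, if it is not, the region $\rho[a,g]$ of $(K[a,g],\varphi)$. Moreover, $\rho$ and $\rho[a,g]$ determine $g$.
\end{enumerate}
\end{lemma}
The lemma is proved in Appx.~\ref{main-appx}. It justifies the following construction.

\begin{definition}[Hull POMDP]\label{hull-def}
The states of $\hullP$ are pairs $(l,\rho)$, where $\rho$ is a valid hull region and $l$ is one of its locations. The observation of $(l,\rho)$ is $\rho$. The initial state is $(\bar l,\bar\rho)$, where $\bar\rho$ is the region containing $(\{(\bar l,\mathbf{0})\},\theta)$ for all $\theta\in(0,1)$. The moves in $(l,\rho)$ are:
\begin{itemize}
\item $\nm{stay}$, a self-loop with reward $0$;
\item $\nm{next}$, which is enabled if $\rho^+$ is valid and leads to $(l,\rho^+)$. If the phase is zero in $\rho^+$, this step is a \emph{tick} and has reward $r_L(l)$; otherwise it has reward $0$;
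\item each action $a$ enabled in $\rho$, which has reward $r_A(l,a)$ and leads to the state $(l',\rho[a,\sig(X,l')])$ for an edge $(X,l')$ drawn from $\probt(l,a)$.
\end{itemize}
Only states reachable from $(\bar l,\bar\rho)$ are retained.
\end{definition}
Targets and traces are defined as for $\semP$, with $\nm{stay}$ and $\nm{next}$ as the time steps. A path of $\hullP$ is divergent if it contains infinitely many ticks. We can now state our main result.

\begin{theorem}\label{main-thm}
Let $\popta$ be any POPTA in the sense of Defn.~\ref{popta-def}, with strategies as in Defn.~\ref{strat-def}. Then $\hullP$ is a finite POMDP, computable in exponential time, with at most $\max_o|\obsf_L^{-1}(o)|$ states per observation. Furthermore:
\begin{enumerate}
\item[(a)] the strategies of $\semP$ and of $\hullP$ induce the same set of trace distributions;
\item[(b)] for every $G\subseteq L$ and $\mathit{opt}\in\{\min,\max\}$,
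\[
\preach{\semP}{\mathit{opt}}=\preach{\hullP}{\mathit{opt}}
\quad\mbox{and}\quad
\ereach{\semP}{\mathit{opt}}=\ereach{\hullP}{\mathit{opt}} .
\]
\end{enumerate}
Both statements also hold when both models are restricted to divergent strategies.
\end{theorem}
The proof, in Appx.~\ref{main-appx}, translates strategies directly in each direction. It does not use the belief automaton of~\cite{NPZ15}, whose beliefs contain a single clock valuation.

\startpara{Digital clocks}
Part of the same argument shows when integer delays are enough. We say that $\popta$ \emph{resets only non-zero visible clocks} if the following holds whenever a path with integer delays ends in a state $(l,v)$ in which $a$ is enabled: if $\probt(l,a)(X,l')>0$, then $v(x)>0$ for all $x\in X\cap\vis$. This places no condition on hidden clocks.

\begin{theorem}\label{digital-thm}
Let $\popta$ be a closed POPTA that resets only non-zero visible clocks. For every strategy $\sigma$ of $\semP$ there is a strategy $\sigma'$ that uses only integer delays, has the same trace distribution, and satisfies $\ereach{\semP}{\sigma'}=\ereach{\semP}{\sigma}$ for all $G\subseteq L$. If $\sigma$ is divergent, then so is $\sigma'$.
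\end{theorem}
The proof is in Appx.~\ref{digital-appx}. Under (R1)--(R4), capping each integer clock just above its largest constant changes neither the enabled moves nor the controller's information, so Thm.~\ref{digital-thm} contains \cite[Thm.~1]{NPZ15}. When the reset condition fails, a finer time step does not repair the translation.

\begin{example}\label{grid-eg}
Consider a POPTA with visible clocks $x,y$ and locations $\bar l$, $l_0$, $l_1$, $l_2$, $\nm{goal}$ and $\nm{sink}$, of which only $l_1$ and $l_2$ share an observation. The first four locations have invariant $y\leq1$, and $y$ is never reset. The following actions have guard $\mathtt{true}$, and no others are enabled.
\begin{itemize}
\item In $\bar l$, action $\nm{quit}$ leads to $\nm{goal}$, and $\nm{play}$ resets $x$ and leads to $l_0$.
\item In $l_0$, action $\nm{toss}$ leads with equal probability to $l_1$, or to $l_2$ with a reset of $x$.
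\item In $l_i$ ($i=1,2$), action $a_i$ leads with equal probability to $\nm{goal}$, or to $l_0$ with a reset of $x$. Action $a_{3-i}$ leads to $\nm{sink}$.
\end{itemize}
The only non-zero reward is $1$, for $\nm{quit}$. This model violates only (R3). If we wait $2^{-j}$ before the $j$th toss, then $x$ reveals each outcome and we reach $\nm{goal}$ almost surely. Hence the minimum expected reward is $0$.

Now allow only delays that are multiples of $1/N$. A strategy that may choose $\nm{play}$, and reaches $\nm{goal}$ almost surely, makes $N+1$ tosses with positive probability. The values of $x$ at these tosses sum to at most $1$, so one of them is $0$. The two outcomes of that toss are indistinguishable, and the next action leads to $\nm{sink}$ with probability $\frac12$, a contradiction. So the minimum expected reward is $1$ for every $N$.
\end{example}

\section{Verification and Strategy Synthesis}\label{verif-sec}

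\startpara{Numerical computation}
Optimal values are uncomputable already for finite POMDPs~\cite{MHC03}. The procedure of~\cite{NPZ15} therefore computes lower and upper bounds for the digital clocks POMDP, using a grid of beliefs. By Thm.~\ref{main-thm}, any such bounds for $\hullP$ are bounds for $\popta$. A reachable belief of $\hullP$ is a hull region together with a distribution over the locations of one observation. The price of the added generality lies in the number of regions, which our bound allows to be exponential in $|L|$ as well as in $|\clocks|$. Part~(a) of the theorem also covers any measurable property of traces, and several probability thresholds at once.

\startpara{Strategy synthesis}
A strategy $\tau$ of $\hullP$ is turned into a dense-time strategy by the explicit construction in Prop.~\ref{back-prop}. All trace probabilities are preserved exactly. If $N^\tau(G)$ is finite, then the error in the expected reward can be made as small as desired by choosing one parameter. This applies to every finite-memory strategy that reaches $G$ almost surely.

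\startpara{Qualitative analysis}
For almost-sure reachability, hidden clocks leave the complexity class of untimed POMDPs unchanged.

\begin{corollary}\label{qual-cor}
Given a POPTA $\popta$ and $G\subseteq L$, deciding whether some strategy of $\semP$ reaches $G$ with probability $1$ is EXPTIME-complete. Such a strategy exists if and only if $\ereach{\semP}{\min}<\infty$. The same holds for divergent strategies.
\end{corollary}
The proof is at the end of Appx.~\ref{main-appx}.

\section{Limits of Finite Abstraction}\label{limit-sec}

Hulls suffice for two reasons: guards are conjunctions, and observations never separate states by the values of their hidden clocks. We consider two variants of the model, each giving up one of these properties.
\begin{itemize}
\item With \emph{disjunctive guards}, $\enb(l,a)$ may be a finite disjunction of clock constraints.
\item With \emph{revealed guards}, the syntax is that of Defn.~\ref{popta-def}, but the observation of a state also lists the actions of $A$ enabled in it.
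\end{itemize}

\begin{theorem}\label{limit-thm}
In both variants, it is undecidable whether some strategy reaches $G$ with probability $1$. With disjunctive guards, it is also undecidable whether $\preach{\semP}{\max}>0$. This holds with two hidden and three visible clocks, for arbitrary and for divergent strategies.

Consequently, in neither variant does an algorithm map every $(\popta,G)$ to a finite POMDP and target with the same minimum expected reward. With disjunctive guards, the same is true of the maximum reachability probability.
\end{theorem}
The proof, in Appx.~\ref{limit-appx}, uses the idea of Alur and Dill~\cite{AD94} of placing successive rows of a computation one time unit apart.

\section{Conclusions}

We have shown that POPTAs with conjunctive constraints reduce exactly to finite POMDPs, for controllers that choose the delays and never attempt a disabled move. Strict and diagonal constraints, arbitrary resets and hidden clocks are all allowed. No such reduction is computable once guards are disjunctive or revealed.

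We have not implemented the construction, and a symbolic representation of hull regions would probably be needed in practice. It also remains to study models with hidden clocks in which a disabled move may be attempted at the risk of failure, and models in which the environment has some control over time.

\appendix

\section{Proof of Thm.~\ref{main-thm}}\label{main-appx}

We first prove Lemma~\ref{region-lem}. We then translate strategies from $\semP$ to $\hullP$ and back, and finally bound the error of the second translation.

\begin{proof}[of Lemma~\ref{region-lem}]
(a) All valuations paired with $l$ in $K$ satisfy the atom $x-y\prec c$ if and only if $m_l(x,y)\prec c$. This holds for strict atoms too, because $K$ is finite and the maximum is attained. The cell of $m_l(x,y)$ decides this inequality, and constraints are conjunctions of atoms.

(b) A delay $t$ adds $t$ to each extreme value, advances the phase modulo $1$, and leaves $m_l(x,y)$ unchanged for $x,y\in\clocks$. Suppose that some active value is an integer. After any sufficiently small positive delay, each such value has moved into the next open cell. It has become inactive if it was $k$, and otherwise has the least fractional part. Nothing else has changed. Suppose instead that no active value is an integer, and let $u\in(0,1)$ be the largest fractional part of an active value. The region is then unchanged for $t<1-u$, and at $t=1-u$ exactly the active values with fractional part $u$ become integers. In both cases $\rho$ determines the new region.

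(c) For a visible clock $x$, the common value of $x$ in $K$ is $m_l(x,x_0)$, for any $l\in B$. Hence $\rho$ determines all signals. Write $x^X=x_0$ if $x\in X$, and $x^X=x$ otherwise, so that $v[X{:=}0](x)=v(x^X)$. The hull of $K[a,g]$ is then given by
\begin{equation}\label{update-eqn}
m'_{l'}(x,y)=\max\{m_l(x^X,y^X)\mid l\in B,\ \probt(l,a)(X,l')>0,\ \sig(X,l')=g\},
\end{equation}
and its locations are those $l'$ for which some pair $(l,X)$ qualifies. The set of qualifying pairs depends only on $\rho$. Cells are linearly ordered intervals, so the cell of a maximum is the largest of the cells of its arguments. Thus $\rho$ determines all the new cells.

By (\ref{update-eqn}), each new extreme value is the maximum or minimum of a list of old extreme values and zeros. The region $\rho$ determines how two entries of this list compare, unless both exceed $k$: we compare their cells and, within a bounded cell, their fractional parts. So, if the new value is at most $k$, then $\rho$ identifies an entry equal to it. Every new active value is therefore zero or a specified old active value. Since $\rho$ records the order of the old fractional parts, and which of them are zero, it determines the new order.

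Finally, the first component of $g$ is the observation of any location of $\rho[a,g]$. The second is the set of visible clocks that are positive in $\rho$ and zero in $\rho[a,g]$. All the operations described take polynomial time. \qed
\end{proof}
By the proof of (b), the region changes only when an active value reaches or leaves an integer. Hence any delay passes through a finite sequence $\rho,\rho^+,\rho^{++},\dots$ of regions.

\startpara{From dense time to the hull POMDP}
It is convenient to allow private memory. A \emph{controller} chooses each move as a measurable function of the history and of a random seed, which is independent of the model's own random choices. The following is a form of Kuhn's theorem~\cite{Kuh53}.

\begin{lemma}\label{kuhn-lem}
If a controller takes its moves from a countable set and almost surely chooses only enabled moves, then some strategy induces the same measure on paths.
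\end{lemma}
\begin{proof}
For a history $h=o_0a_0\cdots a_{n-1}o_n$, let $q(h)$ be the probability, over the seed, that the controller answers $o_0,\dots,o_{n-1}$ with $a_0,\dots,a_{n-1}$. Let $q(h,a)$ be the probability that, in addition, it answers $o_n$ with $a$. Put $\sigma(h)(a)=q(h,a)/q(h)$ whenever $q(h)>0$. Since $q(hao)=q(h,a)$, these quotients telescope. Under both $\sigma$ and the controller, a finite path with history $h$ therefore has probability $q(h)$ times the product of its transition probabilities. If $\sigma$ chose a disabled move after a consistent path, the controller would do so with positive probability. Hence $\sigma$ is a strategy. \qed
\end{proof}

\begin{proposition}\label{forth-prop}
For every strategy $\sigma$ of $\semP$ there is a strategy $\tau$ of $\hullP$ with the same trace distribution and with $\ereach{\hullP}{\tau}=\ereach{\semP}{\sigma}$ for all $G\subseteq L$. If $\sigma$ is divergent, then so is $\tau$.
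\end{proposition}
\begin{proof}
We describe a controller for $\hullP$. It draws $\theta$ uniformly from $(0,1)$ and privately maintains a history $h$ of $\semP$, of total duration $T$. It keeps the invariant that the current observation is the region of $(K(h),\fr(\theta+T))$, which holds initially. In each round it samples a move from $\sigma(h)$. This move is enabled throughout $K(h)$.
\begin{itemize}
\item If the move is a delay $t$, the controller plays $\nm{stay}$, followed by one $\nm{next}$ for each change of region during the delay. All these regions are valid. It then appends $t$, and the observation that $t$ determines, to $h$.
\item If the move is an action $a$, then $a$ is enabled in the current region and the controller plays it. By Lemma~\ref{region-lem}(c), the new region reveals the signal. From this the controller computes the next observation of $\semP$ and extends $h$.
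\end{itemize}
Both cases preserve the invariant.

Apply the sampled moves, and the edges drawn in $\hullP$, to the initial state of $\semP$. This gives a path $\omega$ whose history after each round is $h$. For every fixed $\theta$, the path $\omega$ is thus distributed according to $\sigma$, and so it is independent of $\theta$. It has the same trace as the path $\hat\omega$ produced in $\hullP$.

A delay of $\omega$ from time $T$ to time $T'$ gives rise to $\lfloor\theta+T'\rfloor-\lfloor\theta+T\rfloor$ ticks. Hence $\hat\omega$ is divergent if $\omega$ is. Moreover,
\begin{equation}\label{avg-eqn}
\int_0^1\big(\lfloor\theta+T'\rfloor-\lfloor\theta+T\rfloor\big)\,d\theta=T'-T .
\end{equation}
If $\omega$ visits $G$, it first does so initially or by an action. The two paths collect the same action rewards up to that point and, by (\ref{avg-eqn}), the same time rewards on average over $\theta$. If $\omega$ never visits $G$, both rewards are $\infty$. By Tonelli's theorem, the expected rewards agree. Lemma~\ref{kuhn-lem} now yields $\tau$. \qed
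\end{proof}

\startpara{From the hull POMDP to dense time}
A \emph{time change} is a non-decreasing function $f:\mathbb{R}\to\mathbb{R}$ with $f(0)=0$ and $f(T+1)=f(T)+1$ for all $T$. It need not be continuous. For a path $\omega$ of $\semP$, define $\omega^f$ by replacing each delay from time $T$ to time $T'$ by $f(T')-f(T)$, and each state $(l,v)$ occurring at time $T$ by $(l,v^f)$, where
\[
v^f(x)=f(T)-f(T-v(x))\qquad(x\in\clocks_0).
\]

\begin{lemma}\label{change-lem}
Let $f$ be a time change, and suppose that $f$ is strictly increasing or that $\popta$ is closed. For every finite or infinite path $\omega$ of $\semP$, the sequence $\omega^f$ is a path with the same trace, produced by the same edges. It is divergent if and only if $\omega$ is.
\end{lemma}
\begin{proof}
For $c\in\Zset$, the inequality $u\leq u'+c$ implies $f(u)\leq f(u')+c$. If $f$ is strictly increasing, the same holds with $<$. Take $u=T-v(y)$ and $u'=T-v(x)$. Then $u-u'=v(x)-v(y)$ and $f(u)-f(u')=v^f(x)-v^f(y)$. Hence $v^f$ satisfies every atom of $\popta$ that $v$ satisfies.

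The map $v\mapsto v^f$ at a fixed time commutes with resets. A delay from $T$ to $T'$ leaves the difference between the current time and each clock $x\in\clocks$ unchanged, so it increases $v^f(x)$ by $f(T')-f(T)$. The invariant holds at both ends of this new delay, and therefore throughout it, by convexity. Thus $\omega^f$ is a path. The last claim follows from $|f(T)-T|\leq1$. \qed
\end{proof}

\begin{proposition}\label{back-prop}
Let $\bar r>0$ be an upper bound on the rates $r_L(l)$. For every strategy $\tau$ of $\hullP$ and $\eta\in(0,1)$ there is a strategy $\sigma_\eta$ of $\semP$ with the same trace distribution such that, for all $G\subseteq L$,
\[
(1-\eta)\,\ereach{\hullP}{\tau}\ \leq\ \ereach{\semP}{\sigma_\eta}\ \leq\ \ereach{\hullP}{\tau}+\eta\,\bar r\,N^\tau(G).
\]
If $\tau$ is divergent, then so is $\sigma_\eta$.
\end{proposition}
\begin{proof}
We first imitate $\tau$ step by step, ignoring rewards. To a history $h$ of $\semP$ of duration $T$, associate the configuration $(K(h),\fr(T+\frac12))$. Let $\hat h$ list the regions of the configurations of the prefixes of $h$, separated by the moves of $h$, with zero delays renamed $\nm{stay}$ and positive delays renamed $\nm{next}$. Define $\sigma(h)$ by sampling from $\tau(\hat h)$ and translating the result:
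\begin{itemize}
\item an action is left as it is, and $\nm{stay}$ becomes the delay $0$;
\item $\nm{next}$ becomes a delay in $(0,1)$, fixed for each configuration, that leads from the current region $\rho$ to $\rho^+$ through no other region.
\end{itemize}
By induction and Lemma~\ref{region-lem}, whenever $\sigma$ reaches $h$, the strategy $\tau$ reaches $\hat h$ and the translated moves are enabled throughout $K(h)$. So $\sigma$ is a strategy.

Run $\tau$ and $\sigma$ with the same random choices of moves and edges. This gives paths $\hat\omega$ and $\omega$ that correspond step by step. A time step of $\omega$ from $T$ to $T'$ has $T'-T<1$, and $\lfloor T'+\frac12\rfloor-\lfloor T+\frac12\rfloor$ is $1$ if the corresponding step of $\hat\omega$ is a tick and $0$ otherwise. In particular, $\omega$ is divergent if $\hat\omega$ is.

Next we apply the strictly increasing time change
\[
f(T)=(1-\eta)\lfloor T+\tfrac12\rfloor+\eta\,T .
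\]
If a finite path $\pi$ has history $h$, then the history of $\pi^f$ depends only on $h$; call it $h^f$. The map $h\mapsto h^f$ is injective. Indeed, the delays in $h^f$ give the values $f(T)$, and hence the times $T$, and each visible value $v(x)$ is then recovered from $f(T-v(x))=f(T)-v^f(x)$. For each history $h$ reached by $\sigma$, of duration $T$, we may therefore define $\sigma_\eta(h^f)$ as the image of $\sigma(h)$ under the map that fixes actions and sends a delay $t$ to $f(T+t)-f(T)$.

By induction and Lemma~\ref{change-lem}, the finite paths consistent with $\sigma_\eta$ are exactly the paths $\pi^f$ with $\pi$ consistent with $\sigma$, and the moves chosen after them are enabled. So $\sigma_\eta$ is a strategy, and its paths are distributed as $\omega^f$. This gives the claims on traces and divergence.

Finally, consider a time step from $T$ to $T'$ in location $l$, with reward $\hat r$ in $\hat\omega$. Its reward in $\omega^f$ is
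\[
r_L(l)\big(f(T')-f(T)\big)=(1-\eta)\,\hat r+\eta\,r_L(l)(T'-T),
\]
which lies between $(1-\eta)\hat r$ and $\hat r+\eta\bar r$. Action rewards are the same in both paths, and either both paths visit $G$ or neither does. Summing over the steps before $G$ and taking expectations gives the two inequalities. \qed
\end{proof}

\startpara{Bounding the number of steps}
The upper bound in Prop.~\ref{back-prop} is of no use if $N^\tau(G)=\infty$, which can happen even when $\tau$ has finite expected reward. We deal with this using belief supports, following~\cite{BBG08,CDH10,CCGK16}.

Fix a finite POMDP $\pomdp$ with target $G$, in which some transitions are marked as ticks. We may assume that no transition leaves $G$, by adding to the state a hidden bit that records whether $G$ has been visited. A \emph{support} is a non-empty set $U$ of states with a common observation, and $U[a,o]$ is the set of $a$-successors of $U$ with observation $o$. Let $W$ be a set of pairs $(U,a)$ with $a$ enabled in $U$, and let $\dom(W)$ be the set of supports occurring in it. The \emph{graph} of $W$ has vertices $(s,U)$ with $s\in U\in\dom(W)$. It has an arc from $(s,U)$ to a vertex $(s',U[a,\obsf(s')])$ whenever $(U,a)\in W$ and $P(s,a)(s')>0$. We call $W$ \emph{winning} if:
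\begin{enumerate}
\item[(W1)] $\{\bar s\}\in\dom(W)$;
\item[(W2)] for $(U,a)\in W$, every non-empty $U[a,o]$ lies in $\dom(W)$;
\item[(W3)] from every vertex one can reach a vertex with state in $G$ and, if divergence is required, an arc that is a tick.
\end{enumerate}

\begin{proposition}\label{tail-prop}
In a finite POMDP $\pomdp$, some strategy reaches $G$ almost surely if and only if there is a winning set. If $\tau$ is such a strategy and $\varepsilon>0$, then there is a strategy $\tau'$ with $N^{\tau'}(G)<\infty$ and $\ereach{\pomdp}{\tau'}\leq\ereach{\pomdp}{\tau}+\varepsilon$. Both claims also hold for divergent strategies.
\end{proposition}
\begin{proof}
Let $\tau$ reach $G$ almost surely. Let $W_\tau$ consist of the pairs $(K(h),a)$ such that $\tau$ reaches $h$ and $\tau(h)(a)>0$. Then (W1) and (W2) hold. Each vertex $(s,K(h))$ comes from a finite path of positive probability. This path has an extension of positive probability that ends in $G$ and, if $\tau$ is divergent, one that contains a further tick. These extensions are paths in the graph, so (W3) holds.

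Conversely, let $W$ be winning. Consider the strategy that tracks the support $U$ and chooses uniformly among the moves $a$ with $(U,a)\in W$. It induces a finite Markov chain on the graph of $W$. By (W3), there is a constant $C$ that bounds, from every vertex, both the expected number of steps and the expected reward until $G$. If divergence is required, (W3) also gives infinitely many ticks almost surely.

For the second claim, let $\tau_n$ follow $\tau$ for $n$ steps and then switch to this strategy for $W_\tau$. Then $N^{\tau_n}(G)\leq n+C$, and $\tau_n$ is divergent if required. Since rewards are non-negative,
\[
\ereach{\pomdp}{\tau_n}\leq\ereach{\pomdp}{\tau}+C\,p_n ,
\]
where $p_n$ is the probability that $\tau$ has not visited $G$ within $n$ steps. As $p_n\to0$, we can take $\tau'=\tau_n$ for large $n$. \qed
\end{proof}

It remains to put the pieces together.

\begin{proof}[of Thm.~\ref{main-thm}]
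A configuration has at most $n=2|L||\clocks|+1$ active values. The number of hull regions is therefore at most
\[
2^{|L|}\cdot(4k+3)^{|L|(|\clocks|+1)^2}\cdot 2\,n^n ,
\]
which is exponential in the size of $\popta$. By Lemma~\ref{region-lem}, a forward search constructs $\hullP$ in exponential time. The enabled moves depend only on the region, so $\hullP$ is uniform. The states with observation $\rho$ differ only in their locations, all of which have the same image under $\obsf_L$.

The rest of the argument applies equally to arbitrary and to divergent strategies. Props.~\ref{forth-prop} and~\ref{back-prop} give (a), and hence the equalities for probabilities. Prop.~\ref{forth-prop} also gives
\[
\ereach{\hullP}{\min}\leq\ereach{\semP}{\min}
\quad\mbox{and}\quad
\ereach{\hullP}{\max}\geq\ereach{\semP}{\max}.
\]
For the maximum, the reverse inequality follows from the lower bound in Prop.~\ref{back-prop} as $\eta\to0$. For the minimum, we may assume that $\ereach{\hullP}{\min}<\infty$. Let $\tau$ be any strategy of $\hullP$ with finite expected reward, and let $\varepsilon>0$. Then $\tau$ reaches $G$ almost surely. Take $\tau'$ from Prop.~\ref{tail-prop}, and apply Prop.~\ref{back-prop} to it with $\eta$ so small that $\eta\,\bar r\,N^{\tau'}(G)\leq\varepsilon$. This yields
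\[
\ereach{\semP}{\min}\leq\ereach{\hullP}{\tau}+2\varepsilon .
\]
Since $\tau$ and $\varepsilon$ were arbitrary, (b) follows. \qed
\end{proof}

\begin{proof}[of Cor.~\ref{qual-cor}]
By Thm.~\ref{main-thm}, we can work in $\hullP$. A finite expected reward implies almost-sure reachability. Conversely, if $G$ can be reached almost surely, Prop.~\ref{tail-prop} gives a strategy with a finite expected number of steps, and so with finite expected reward.

To decide whether a winning set exists, start from the set of all pairs $(U,a)$. Repeatedly delete any pair violating (W2), and all pairs with support $U$ if some vertex $(s,U)$ violates (W3). No pair of a winning set is ever deleted, and the final set satisfies (W2) and (W3). So it suffices to test (W1) for the final set. Allowing for the added bit, there are at most $2^{2|L|}$ supports per region, and the procedure takes exponential time.

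For hardness, almost-sure reachability in finite POMDPs is EXPTIME-complete \cite{CDH10}, and a finite POMDP can be read as a POPTA without clocks. A strategy of the POMDP becomes a divergent strategy of the POPTA by inserting unit delays. In the other direction, delays neither change the state nor reveal anything, so a controller for the POMDP can simulate them privately (playing arbitrarily if no further action occurs). Lemma~\ref{kuhn-lem} then gives a strategy. \qed
\end{proof}

\section{Proof of Thm.~\ref{digital-thm}}\label{digital-appx}

We describe a controller that uses only integer delays. It draws $\theta$ uniformly from $(0,1)$, and uses the time change $f(T)=\lfloor T+\theta\rfloor$. It privately maintains the history $h$ of a simulated path $\pi$, of duration $T$ and consistent with $\sigma$, such that the actual path is $\pi^f$.

In each step it samples a move from $\sigma(h)$. It plays a delay $t$ as the integer delay $f(T+t)-f(T)$, and it plays an action unchanged. Since $\popta$ is closed, Lemma~\ref{change-lem} shows that the move played is enabled. When an action draws the edge $(X,l')$, the simulated path is extended by the same edge. By the reset hypothesis, $X\cap\vis$ is exactly the set of visible clocks that drop from a positive value to zero on the actual path. The controller thus learns $X\cap\vis$ and $\obsf_L(l')$, which is all it needs to extend $h$.

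For every fixed $\theta$, the infinite simulated path $\omega$ is distributed according to $\sigma$, so it is independent of $\theta$. By Lemma~\ref{change-lem}, the actual path $\omega^f$ has the same trace, and is divergent if $\omega$ is. By (\ref{avg-eqn}), each delay of $\omega^f$ equals the corresponding delay of $\omega$ on average over $\theta$. As in Prop.~\ref{forth-prop}, the expected rewards therefore agree for every $G$. The controller uses countably many moves, so Lemma~\ref{kuhn-lem} yields $\sigma'$. \qed

\section{Proof of Thm.~\ref{limit-thm}}\label{limit-appx}

We reduce from the following problem. An instance consists of a finite alphabet $\Gamma$ with a letter $\#$, a deterministic finite automaton $D$ that accepts only words containing $\#$, and a relation $\Delta\subseteq\Gamma^2$ in which $\#$ is paired only with $\#$. A \emph{solution} is a word $u_1\cdots u_m$ accepted by $D$ such that
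\[
(u_i,u_{i+n})\in\Delta\qquad(1\leq i\leq m-n),
\]
where $n$ is the position of the first $\#$. In a solution, $\#$ occurs exactly at the multiples of $n$.

The existence of a solution is undecidable. Indeed, by the standard encoding of halting computations, it is undecidable whether a given set of Wang tiles can tile some finite rectangle with prescribed border colours (see, e.g.,~\cite{vEB97}). Write the rows of a tiling in order, each followed by $\#$. Then $D$ can check the horizontal and border conditions, and $\Delta$ checks the vertical ones and forces all rows to have the same length.

\startpara{The automaton}
The clocks $w,z,e$ are visible, the clocks $x,y$ are hidden, and all rewards are zero. Besides $\bar l$ and the target $\nm{goal}$, there are locations $\nm{read}(q,\mu)$ and $\nm{test}(q,\gamma,\mu)$. Here $q$ is a state of $D$, $\gamma\in\Gamma$, and $\mu\in\{\nm{off},\nm{idle},\nm{half}\}\cup\Gamma$ is the \emph{mode}. The observation of a location shows everything except the mode. Test locations have invariant $e\leq0$, and all other invariants are $\mathtt{true}$. The actions are as follows, with guard $\mathtt{true}$ unless stated otherwise, and they are disabled in all other locations.
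\begin{itemize}
\item In $\bar l$, action $\nm{start}$ resets all clocks and leads to $\nm{read}(q_0,\mu)$, where $q_0$ is the initial state of $D$ and $\mu$ is uniform in $\{\nm{off},\nm{idle},\nm{half}\}$.
\item In $\nm{read}(q,\mu)$, each letter $\gamma$ is an action with guard $w>0$. It resets $e$ and leads to $\nm{test}(q',\gamma,\mu)$, where $q'$ is the $\gamma$-successor of $q$. The letter $\#$ additionally requires $z=1$ and resets $z$.
\item In $\nm{read}(q,\mu)$ with $q$ accepting, action $\nm{end}$ leads to $\nm{goal}$.
\item In $\nm{test}(q,\gamma,\mu)$, action $\nm{pass}$ resets $w$ and leads to $\nm{read}(q,\mu')$. If $\mu=\nm{idle}$, then with probability $\frac12$ it sets $\mu'=\nm{half}$ and resets $x$. If $\mu=\nm{half}$, it sets $\mu'=\gamma$ and resets $y$. In all remaining cases $\mu'=\mu$.
\end{itemize}
The two variants differ in the locations $\nm{test}(q,\gamma,\mu)$ with $\mu\in\Gamma$. Let $\zeta$ be the constraint $y=1$ if $(\mu,\gamma)\in\Delta$, and $\mathtt{false}$ otherwise.
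\begin{itemize}
\item With disjunctive guards, $\nm{pass}$ has guard $(x-w<1)\vee(x-w>1)\vee\zeta$.
\item With revealed guards, $\nm{pass}$ has guard $x-w<1$. A further action $\nm{match}$, with guard $(x-w\geq1)\wedge\zeta$, leads to $\nm{goal}$.
\end{itemize}
Suppose that $\nm{start}$ is played at time $T_0$, and letters $u_1,u_2,\dots$ at times $T_1,T_2,\dots$. The guard $w>0$ makes these times strictly increasing. For $i\geq0$, let \emph{branch $i$} be the random outcome in which the mode becomes $\nm{half}$ at time $T_i$. On this branch, at the test that follows $u_{j+1}$ with $j>i$, we have
\begin{equation}\label{branch-eqn}
\mu=u_{i+1},\qquad x-w=T_j-T_i,\qquad y=T_{j+1}-T_{i+1}.
\end{equation}

\startpara{From a solution to a strategy}
Given a solution, play $\nm{start}$ at time $0$ and $u_j$ at time $j/n$. After each letter, play $\nm{match}$ if it is revealed to be enabled, and $\nm{pass}$ otherwise. After the last letter and its test, play $\nm{end}$, and in $\nm{goal}$ let time diverge. In (\ref{branch-eqn}) we now have $x-w=y=(j-i)/n$. If $j-i<n$, then $\nm{pass}$ is enabled. If $j-i=n$, then $\zeta$ holds. The case $j-i>n$ arises only with disjunctive guards, and there $\nm{pass}$ is enabled. So this is a divergent strategy that reaches $\nm{goal}$ with probability $1$.

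\startpara{From a strategy to a solution}
Let $\sigma$ reach $\nm{goal}$ with positive probability (disjunctive guards) or with probability $1$ (revealed guards). Then some path $\pi$ consistent with $\sigma$ reaches $\nm{goal}$ in mode $\nm{off}$. With revealed guards, this is because mode $\nm{off}$ has positive probability. With disjunctive guards, any path to $\nm{goal}$ can be replayed in mode $\nm{off}$ with the same history.

The path $\pi$ enters $\nm{goal}$ by $\nm{end}$, so its letters $u_1\cdots u_m$ form a word accepted by $D$. Let $n$ be the position of the first $\#$. The guard on $z$ gives $T_n-T_0=1$. Suppose, inductively, that $T_{i+n}-T_i=1$ and $i+n<m$, and replay the moves of $\pi$ on branch $i$. For $i<j<i+n$ we have $T_j-T_i<1$. So, at all tests before $u_{i+n+1}$ is played, $\nm{pass}$ is the only enabled action, just as in mode $\nm{off}$. Up to that letter, the replayed path thus has the same history as $\pi$, and it is consistent with $\sigma$. By (\ref{branch-eqn}), it arrives at the next test with $x-w=1$. We claim that $\zeta$ holds there.
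\begin{itemize}
\item With disjunctive guards, the history is still that of $\pi$. So $\sigma$ plays $\nm{pass}$ with positive probability, possibly after some zero delays, and $\nm{pass}$ must be enabled.
\item With revealed guards, $\nm{pass}$ is disabled and time cannot advance. Since $\nm{goal}$ is reached almost surely, $\nm{match}$ must be enabled.
\end{itemize}
Hence $T_{i+1+n}-T_{i+1}=1$ and $(u_{i+1},u_{i+1+n})\in\Delta$. By induction, $u_1\cdots u_m$ is a solution. This proves the undecidability claims.

\startpara{Finite reductions}
In the automata constructed, the minimum expected reward is $0$ if $\nm{goal}$ can be reached almost surely, and $\infty$ otherwise. For a finite POMDP, finiteness of the minimum expected reward is decidable, by the procedure in the proof of Cor.~\ref{qual-cor}. Positivity of the maximum reachability probability in a finite POMDP is a graph reachability question. Either of the algorithms excluded by the theorem would therefore decide whether a solution exists. \qed

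\end{document}
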